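\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{thm}{Theorem}
\newcommand{\true}{\mathtt{T}}
\newcommand{\false}{\mathtt{F}}
\newcommand{\unknown}{\mathtt{?}}
\newcommand{\Until}{\mathbin{\mathcal{U}}}
\newcommand{\Next}{{\bigcirc}}
\newcommand{\Ev}{\Diamond}
\newcommand{\Al}{\Box}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Ts}[1]{\sem{#1}\true}
\newcommand{\Fs}[1]{\sem{#1}\false}
\newcommand{\drop}[2]{#1_{|#2}}
\newcommand{\Res}{\mathsf{Res}}
\newcommand{\Nat}{\mathbb{N}}

\title{A Presumptive Semantics for Linear-time Temporal Logic\\
with Polynomially Many Retractions per Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monitor that gives presumptive answers for an LTL formula must sometimes retract them. RV-LTL can do so forever, even on a periodic trace. We give an inductive finite-trace semantics for full future-time LTL, with one numerical parameter called the \emph{horizon}. At any fixed horizon and along any trace, the answer for a formula with $k$ occurrences of \emph{until} is retracted at most $5k^3$ times, and at horizon zero at most $5k^2$ times. On every trace, all sufficiently large horizons give answers that converge to the conventional truth value, and on recurrent traces horizon zero suffices. Hence, on recurrent traces, every formula is a Boolean combination of $O(k^2)$ LTL-definable co-safety properties. Conversely, some formulae of length at most $\ell$ force $\Omega(\ell^{6/5})$ retractions from every monitor that converges to the truth on periodic traces. In terms of the number $\kappa$ of distinct until-subformulae, the worst case for such monitors is exactly $2^\kappa-1$, and our semantics attains it.
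\end{abstract}

\section{Introduction}

Linear-time Temporal Logic (LTL) describes infinite behaviours, but a test or a runtime monitor sees only a finite prefix. The logic LTL$_3$~\cite{BLS11} gives an answer when this prefix settles the formula. For basic liveness requirements, such as that every request is acknowledged, no prefix ever does. RV-LTL~\cite{BLS10} therefore adds \emph{presumptive} answers, obtained by treating the observation as a completed execution.

Amjad, van Glabbeek and O'Connor~\cite{AGO24}, having given LTL$_3$ an inductive semantics, point out how fragile these presumptive answers are. If a light alternates between on and off, the RV-LTL answer for $\Al\Ev\mathsf{On}$ alternates with it. They propose to seek a more robust logic by splitting a property into components, monitoring the monitorable ones with LTL$_3$, and combining the answers. They also conjecture that RV-LTL itself arises in this way.

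We give such a logic. It is defined by induction on the formula, and it is evaluated in time proportional to the length of the formula times the length of the observation, with no automata or satisfiability checks (Section~\ref{sec:sem}). It rests on one rule: an until-formula that has been neither fulfilled nor broken since a chosen position, the \emph{horizon}, is presumed false from that position onwards.

Section~\ref{sec:conv} shows that, on every infinite trace, all sufficiently large horizons give answers that converge to the truth. Horizon zero suffices if each prefix of the trace recurs infinitely often. A horizon that grows with the observation gives almost sure convergence for every asymptotically mean stationary source, which includes every finite hidden Markov model.

Our main result, in Section~\ref{sec:retr}, bounds how much the answer can depend on where the observation stops. For a formula with $k$ occurrences of until, a fixed horizon allows at most $5k^3$ retractions along any trace, and horizon zero at most $5k^2$. The evident bound is exponential, because revising the presumption about one subformula can invalidate the evidence for every formula that contains it. We deduce a decomposition into polynomially many LTL$_3$-monitorable components at each horizon, which is exact wherever that horizon suffices.

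Section~\ref{sec:lower} proves lower bounds for all monitors that converge to the truth on periodic traces. A linear number of retractions is impossible, and when repeated subformulae are counted only once our semantics is exactly optimal in the worst case. Section~\ref{sec:disc} returns to the conjecture about RV-LTL and discusses earlier work.

\section{Linear-time Temporal Logic}

Let $A$ be a finite set of atomic propositions and $\Sigma=\mathcal P(A)$ the set of \emph{states}. We use $u,v$ for finite traces and $w$ for infinite ones. Positions start at $0$. We write $w_i$ for the state at position $i$, $\drop{w}{i}$ for the suffix starting there, and $w[n]$ for the prefix of length $n$. Formulae are given by
\[
\varphi,\psi ::= \top \mid a \mid \neg\varphi \mid \varphi\land\psi \mid \Next\varphi \mid \varphi\Until\psi .
\]
The connectives $\bot$, $\lor$ and $\Rightarrow$ are derived as usual, with $\Ev\varphi\triangleq\top\Until\varphi$ and $\Al\varphi\triangleq\neg\Ev\neg\varphi$. Satisfaction is conventional: $w\models a$ iff $a\in w_0$; $w\models\Next\varphi$ iff $\drop w1\models\varphi$; and $w\models\alpha\Until\beta$ iff there is a $j$ with $\drop wj\models\beta$ and $\drop wi\models\alpha$ for all $i<j$.

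The \emph{length} $|\varphi|$ is the size of the syntax tree. We write $k(\varphi)$ for the number of occurrences of $\Until$ in this tree, $d(\varphi)\le k(\varphi)$ for their nesting depth, and $\kappa(\varphi)\le k(\varphi)$ for the number of distinct until-subformulae.

A trace is \emph{periodic} if it has the form $v^\omega$, and a \emph{lasso} if it has the form $uv^\omega$. It is \emph{recurrent} if each of its finite prefixes occurs in it infinitely often. Periodic traces are recurrent. By the Poincar\'e recurrence theorem, so is almost every trace of a stationary source, that is, of a shift-invariant probability measure on $\Sigma^\omega$.

A \emph{monitor} for $\varphi$ is any function $\mathcal M:\Sigma^*\to\{\true,\false,\unknown\}$. It is \emph{correct on} $w$ if $\mathcal M(w[n])$ is the truth value of $\varphi$ on $w$ for all sufficiently large $n$. It \emph{retracts} at step $n$ of $w$ if $\mathcal M(w[n])\in\{\true,\false\}$ and $\mathcal M(w[n+1])\neq\mathcal M(w[n])$.

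The LTL$_3$ monitor answers $\true$ if all infinite extensions of the observation satisfy $\varphi$, $\false$ if none does, and $\unknown$ otherwise. It never retracts. A set of infinite traces is a \emph{co-safety} property if each of its members has a prefix whose infinite extensions all belong to the set.

\section{Presumptive Semantics}
\label{sec:sem}

\subsection{Horizons}

Fix a finite trace $u$ and a horizon $h\in\Nat$, and call $W=[h,\infty)$ the \emph{window}. Adapting the answer-indexed families of~\cite{AGO24}, we assign to each formula $\varphi$ two sets of positions, $\Ts\varphi$ and $\Fs\varphi$. We say that these positions are \emph{labelled} $\true$ and $\false$ respectively. They may lie beyond the end of $u$.
\begin{align*}
\Ts\top&=\Nat & \Fs\top&=\emptyset\\
\Ts a&=\{i<|u| \mid a\in u_i\} & \Fs a&=\{i<|u| \mid a\notin u_i\}\\
\Ts{\neg\alpha}&=\Fs\alpha & \Fs{\neg\alpha}&=\Ts\alpha\\
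\Ts{\alpha\land\beta}&=\Ts\alpha\cap\Ts\beta & \Fs{\alpha\land\beta}&=\Fs\alpha\cup\Fs\beta\\
\Ts{\Next\alpha}&=\{i\mid i+1\in\Ts\alpha\} & \Fs{\Next\alpha}&=\{i\mid i+1\in\Fs\alpha\}
\end{align*}
The formula $\theta=\alpha\Until\beta$ is \emph{active} if $\Fs\alpha$ or $\Ts\beta$ meets $W$, and \emph{dormant} otherwise. We put
\[
Z=\begin{cases}\Fs\alpha\cap\Fs\beta&\text{if $\theta$ is active,}\\
(\Fs\alpha\cap\Fs\beta)\cup W&\text{if $\theta$ is dormant,}\end{cases}
\]
and complete the definition by
\begin{align*}
\Ts\theta&=\{i\mid\exists j\ge i.\ j\in\Ts\beta\ \text{and}\ [i,j)\subseteq\Ts\alpha\},\\
\Fs\theta&=\{i\mid\exists j\ge i.\ j\in Z\ \text{and}\ [i,j)\subseteq\Fs\beta\}.
\end{align*}
Adding $W$ to $Z$ is the only presumption that the semantics makes.

\begin{thm}[Consistency]
The sets $\Ts\varphi$ and $\Fs\varphi$ are disjoint.
\end{thm}
\begin{proof}
We use induction on $\varphi$. Only the case $\theta=\alpha\Until\beta$ needs an argument. Suppose that $j$ witnesses $i\in\Ts\theta$ and $j'$ witnesses $i\in\Fs\theta$. If $j<j'$, then $\beta$ has both labels at $j$. If $j\ge j'$ and $j'\in\Fs\alpha\cap\Fs\beta$, then $\alpha$ or $\beta$ has both labels at $j'$. In the remaining case $\theta$ is dormant and $j\ge j'\ge h$, contrary to $j\in\Ts\beta$.
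\end{proof}

\noindent The \emph{answer} $[u\models_h\varphi]$ is the label of $\varphi$ at position $0$, or $\unknown$ if there is none.

Consider $\Al\Ev\mathsf{On}=\neg\Ev\neg\Ev\mathsf{On}$ at horizon zero. Once the light has been on, $\Ev\mathsf{On}$ is active and has no $\false$ labels. The outer $\Ev$ is then dormant, so the answer is $\true$ wherever the observation stops. If the light fails for good, then at any horizon beyond its last flash $\Ev\mathsf{On}$ is dormant and the answer is $\false$.

\subsection{Evaluation and Formula Progression}

The clauses for $\theta=\alpha\Until\beta$ give the recurrences
\begin{equation}\label{eq:rec}
\begin{aligned}
i\in\Ts\theta&\iff i\in\Ts\beta\ \text{ or }\ (i\in\Ts\alpha\text{ and }i+1\in\Ts\theta),\\
i\in\Fs\theta&\iff i\in Z\ \text{ or }\ (i\in\Fs\beta\text{ and }i+1\in\Fs\theta).
\end{aligned}
\end{equation}
In particular, below the horizon $\theta$ has the same labels as $\beta\lor(\alpha\land\Next\theta)$.

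\begin{thm}[Evaluation]
For $h\le|u|$, the answer $[u\models_h\varphi]$ can be computed in $O(|\varphi|(|u|+1))$ steps.
\end{thm}
\begin{proof}
By induction, each subformula is labelled alike at all positions $i\ge|u|$, so it suffices to store positions $0,\dots,|u|$. For $\theta=\alpha\Until\beta$, one scan determines whether $\theta$ is active. Position $|u|$ lies in $\Ts\theta$ iff it lies in $\Ts\beta$, and in $\Fs\theta$ iff it lies in $Z$. A backward scan using~\eqref{eq:rec} gives the other labels. The remaining operators are immediate.
\end{proof}

Formula progression~\cite{BK96} rewrites $\varphi$, on reading a state $\sigma$, to a formula $\varphi^\sigma$. It fixes $\top$, commutes with $\neg$ and $\land$, and replaces $a$ by $\top$ or $\bot$ according to whether $a\in\sigma$. Further, $(\Next\alpha)^\sigma=\alpha$ and $(\alpha\Until\beta)^\sigma=\beta^\sigma\lor(\alpha^\sigma\land(\alpha\Until\beta))$. To match LTL$_3$, progression needs a simplifier that recognises all tautologies and contradictions~\cite{AGO24}. It matches our semantics up to the horizon with no simplification at all.

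\begin{thm}[Progression]
$[\sigma u\models_{h+1}\varphi]=[u\models_h\varphi^\sigma]$.
\end{thm}
\begin{proof}
By induction, the label of any formula at position $i+1$ for $\sigma u$ and horizon $h+1$ is its label at $i$ for $u$ and horizon $h$; the two windows correspond under this shift. The theorem now follows by induction on $\varphi$. The case of $\Next$ is the observation just made. The case of $\Until$ uses this observation and~\eqref{eq:rec} at position $0$, which is below the horizon $h+1$.
\end{proof}

\section{Convergence}
\label{sec:conv}

\subsection{Fixed Horizons}

Fix an infinite trace $w$. The \emph{resolving positions} of $\theta=\alpha\Until\beta$ are
\[
\Res(\theta)=\{i\mid\drop wi\models\neg\alpha\lor\beta\}.
\]
Let $H(w,\varphi)$ be the least natural number that exceeds every element of every \emph{finite} set $\Res(\theta)$, where $\theta$ ranges over the until-subformulae of $\varphi$.

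We also define a number $c_\psi(n)$, which measures how many initial positions are settled by $n$ observations:
\[
c_\top(n)=c_a(n)=n,\qquad c_{\neg\alpha}=c_\alpha,\qquad c_{\alpha\land\beta}=\min(c_\alpha,c_\beta),\qquad c_{\Next\alpha}=\max(c_\alpha-1,0).
\]
For $\theta=\alpha\Until\beta$, let $m=\min(c_\alpha(n),c_\beta(n))$. If $\Res(\theta)$ is finite, put $c_\theta(n)=m$. Otherwise let $c_\theta(n)$ be the largest $r\le m$ such that $r=0$ or $r-1\in\Res(\theta)$. By induction $c_\psi(n)\to\infty$, and $c_\varphi\le c_\psi$ whenever $\psi$ is a subformula of $\varphi$.

\begin{thm}[Convergence on every trace]\label{thm:conv}
If $H(w,\varphi)\le h<c_\varphi(n)$, then $[w[n]\models_h\varphi]$ is the truth value of $\varphi$ on $w$. In particular, every fixed horizon $h\ge H(w,\varphi)$ gives a monitor that is correct on $w$.
\end{thm}
\begin{proof}
We show by induction, for each subformula $\psi$, that all its labels agree with its truth values along $w$, and that all positions below $c_\psi(n)$ are labelled. Only $\theta=\alpha\Until\beta$ needs attention. Its $\true$ labels are correct by the inductive hypothesis, as are those $\false$ labels that have a witness in $\Fs\alpha\cap\Fs\beta$. Moreover, by~\eqref{eq:rec}, if $\alpha$ and $\beta$ are labelled at $i$ and $\theta$ is labelled at $i+1$, then $\theta$ is labelled at $i$.
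\begin{description}
\item[$\Res(\theta)$ is finite.] Throughout $W$, the formula $\alpha$ is true and both $\beta$ and $\theta$ are false. As the labels of $\alpha$ and $\beta$ are correct, $\theta$ is dormant, and the $\false$ labels with a witness in $W$ are correct too. All of $W$ is labelled. So are all earlier positions, because $\alpha$ and $\beta$ are labelled there.
\item[$\Res(\theta)$ is infinite.] The position $r=c_\theta(n)-1\ge h$ is resolving, and $\alpha$ and $\beta$ are correctly labelled on $[0,r]$. Hence $r\in\Ts\beta$ or $r\in\Fs\alpha\cap\Fs\beta$. Thus $\theta$ is active, so it has no further labels to check. It is labelled at $r$, and therefore on $[0,r]$.\qedhere
\end{description}
\end{proof}

\begin{thm}[Horizon zero]\label{thm:rec}
If $w$ is recurrent, then $H(w,\varphi)=0$ for every $\varphi$. Horizon zero is correct on $w$ for all formulae if and only if $w$ is recurrent.
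\end{thm}
\begin{proof}
Let $w$ be recurrent. Call $\psi$ \emph{local} if for every $i$ there is an $n$ such that, whenever $w[n]$ occurs in $w$ starting at $m$, the truth values of $\psi$ at $i$ and at $m+i$ agree. Atoms and $\top$ are local, and $\neg$, $\land$ and $\Next$ preserve locality.

Let $\theta=\alpha\Until\beta$ with $\alpha$ and $\beta$ local. If $\Res(\theta)$ is empty, then $\theta$ is false everywhere, and so is local. Otherwise, recurrence and the locality of $\neg\alpha\lor\beta$ make $\Res(\theta)$ infinite. Given $i$, choose a resolving position $r\ge i$. The values of $\alpha$ and $\beta$ on $[i,r]$ determine that of $\theta$ at $i$, so $\theta$ is again local. Thus every formula is local, and every $\Res(\theta)$ is empty or infinite. This gives $H(w,\varphi)=0$, and Theorem~\ref{thm:conv} applies.

Conversely, suppose that the prefix $v$ occurs only finitely often in $w$. Let $\chi$ be the conjunction of literals under $\Next$ operators which says that a trace begins with $v$. Then $w\not\models\Al\Ev\chi$. Once $v$ has been observed, however, $\Ev\chi$ is active, and the answer is $\true$ as in the example of the light.
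\end{proof}

\subsection{Growing Horizons}

A system may pass through a transient phase of unknown length, so we now let the horizon grow. A probability measure $\mu$ on $\Sigma^\omega$ is \emph{asymptotically mean stationary} if
\[
\bar\mu(E)=\lim_{n\to\infty}\frac1n\sum_{i<n}\mu\{w\mid\drop wi\in E\}
\]
exists for every Borel set $E$. The limit $\bar\mu$ is then a stationary probability measure~\cite{GK80}. Every finite hidden Markov model, with any initial distribution, is of this kind, because the powers of a finite stochastic matrix have a Ces\`aro limit.

\begin{thm}[Unknown sources]\label{thm:ams}
Let $h(n)\to\infty$ and $\limsup h(n)/n<1$. The monitor $u\mapsto[u\models_{h(|u|)}\varphi]$ is correct on every lasso, and on almost every trace of every asymptotically mean stationary source.
\end{thm}
\begin{proof}
Call $w$ \emph{tame} if, for every formula $\psi$, the positions $r_1<r_2<\cdots$ satisfying $\psi$ are either finite in number or have $r_{j+1}/r_j\to1$. On a tame trace, induction gives $c_\varphi(n)/n\to1$. Hence $H(w,\varphi)\le h(n)<c_\varphi(n)$ for large $n$, and Theorem~\ref{thm:conv} applies. Lassos are tame.

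By Birkhoff's ergodic theorem, the density $D(w)$ of the positions satisfying $\psi$ exists $\bar\mu$-almost surely, and is the conditional probability of $\psi$ given the invariant events. So the event that $D=0$ and $\psi$ holds at position $0$ is null. By stationarity the same is true at every position. Almost surely, then, the positions satisfying $\psi$ form a set that is empty or has positive density, and positive density implies $r_{j+1}/r_j\to1$.

There are countably many formulae, so the Borel set $E$ of tame traces has $\bar\mu(E)=1$. As $w\in E$ iff $\drop w1\in E$, we have $\mu(E)=\bar\mu(E)$.
\end{proof}

\noindent If the horizon may depend on the whole observation, then no other semantics can be correct for all formulae on more traces.

\begin{thm}[Universality]
Suppose that each formula has a monitor that is correct on all traces in $K\subseteq\Sigma^\omega$. Then there is one function $h:\Sigma^*\to\Nat$ such that $u\mapsto[u\models_{h(u)}\varphi]$ is correct on all of $K$, for every $\varphi$.
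\end{thm}
\begin{proof}
Enumerate the formulae as $\varphi_1,\varphi_2,\dots$. Choose $h(u)\le|u|$ to maximise the $j\le|u|$ for which our answers on $u$ agree with the given monitors for $\varphi_1,\dots,\varphi_j$. For $w\in K$ and any $j$, the horizon $\max_{i\le j}H(w,\varphi_i)$ achieves this agreement on all long prefixes of $w$. Hence so does the chosen horizon.
\end{proof}

\section{Retractions}
\label{sec:retr}

Throughout this section $w$ is an arbitrary infinite trace and $h$ is fixed. \emph{Time} $n$ refers to the semantics on $w[n]$, and \emph{step} $n$ leads from time $n$ to time $n+1$. A formula \emph{loses} the answer $b$ at step $n$ if some position \emph{in the window} is labelled $b$ at time $n$ but not at time $n+1$. An until-formula \emph{wakes} at step $n$ if it is dormant at time $n$ and active at time $n+1$.

The following facts come directly from the semantic clauses, where $\theta=\alpha\Until\beta$.
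\begin{itemize}
\item[(L1)] Atoms and $\top$ lose nothing. Negation exchanges losses of $\true$ and $\false$. A conjunction or a next-formula loses $b$ only when one of its arguments does.
\item[(L2)] $\theta$ loses $\true$ only when $\alpha$ or $\beta$ does. It loses $\false$ only when $\alpha$ or $\beta$ does, or when it wakes.
\item[(L3)] If $\Ts\beta\cap W=\emptyset$, then $\Ts\theta\cap W=\emptyset$.
\item[(L4)] If $\theta$ is dormant, then $W\subseteq\Fs\theta$. If $\theta$ is active and $\Fs\alpha\cap W=\emptyset$, then $\Fs\theta\cap W=\emptyset$.
\end{itemize}

\subsection{Schedules}

Counting losses directly allows their number to double at each until. We count instead the length of an alternating sequence that covers them.

A \emph{schedule} for $\psi$ is a finite sequence of entries $(n_1,b_1),\dots,(n_m,b_m)$ such that $n_1\le\dots\le n_m$, the answers $b_i$ alternate between $\true$ and $\false$, and $(n,b)$ is an entry whenever $\psi$ loses $b$ at step $n$. Let $N(\psi)$ be the least length of a schedule for $\psi$, or $\infty$ if there is none. If $\psi$ loses $\true$ at $t_\psi$ steps and $\false$ at $f_\psi$ steps, then
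\begin{equation}\label{eq:tf}
t_\psi+f_\psi\le N(\psi)\qquad\text{and}\qquad t_\psi,f_\psi\le\tfrac12\,(N(\psi)+1).
\end{equation}
To \emph{patch} a sequence at step $n$ is to insert $(n,\true)$ and $(n,\false)$ side by side, at a place that keeps the steps sorted and in the order that keeps the answers alternating. This covers all losses at step $n$ and costs two entries.

The key fact is that we can start from a schedule for \emph{either} argument of a binary operator, and pay a constant factor only on the other.

\begin{thm}\label{thm:sched}
If $N(\alpha)$ and $N(\beta)$ are finite, then:
\begin{enumerate}
\item $N(\alpha\land\beta)\le N(\alpha)+2N(\beta)$, and likewise with $\alpha$ and $\beta$ exchanged;
\item $N(\alpha\Until\beta)\le N(\alpha)+3N(\beta)+3$;
\item $N(\alpha\Until\beta)\le N(\beta)+3N(\alpha)+5$.
\end{enumerate}
\end{thm}
\begin{proof}
For the first statement, patch a schedule for one argument at each loss of the other. For the rest, let $\theta=\alpha\Until\beta$. Write $P_n$ for the assertion that $\Fs\alpha$ meets $W$ at time $n$, and $Q_n$ for the assertion that $\Ts\beta$ does. Thus $\theta$ is active at time $n$ iff $P_n$ or $Q_n$ holds.

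\medskip\noindent\textbf{Second statement.}
Take a shortest schedule $S$ for $\alpha$. For each step $y$ at which $\theta$ wakes, let $[x,y]$ be the maximal interval of dormant times ending at $y$. Call this waking \emph{quiet} if $x>0$ and $Q_{x-1}$ fails. If it is not quiet, then either $x=0$ or $\beta$ loses $\true$ at step $x-1$. So at most $t_\beta+1$ wakings are not quiet.

Consider a quiet waking. Since $\theta$ is active at time $x-1$, the assertion $P_{x-1}$ holds. As $P_x$ fails, $S$ contains $(x-1,\false)$. Also $Q_n$ fails for all $n\in[x-1,y]$. By (L3) and (L4), $\theta$ therefore loses nothing at the steps in $[x-1,y-1]$. Postpone to step $y$ every entry of $S$ whose step lies in $[x-1,y]$.

The intervals $[x-1,y]$ of different wakings are disjoint, so we can do this for all quiet wakings. The resulting sequence is still sorted and alternating. It contains $(y,\false)$ for every quiet waking $y$, and it contains $(n,b)$ whenever both $\theta$ and $\alpha$ lose $b$ at step $n$. By (L2), it becomes a schedule for $\theta$ once we patch it at the losses of $\beta$ and at the other wakings. By~\eqref{eq:tf} this costs at most
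\[
2\bigl(t_\beta+f_\beta+t_\beta+1\bigr)\le3N(\beta)+3 .
\]

\medskip\noindent\textbf{Third statement.}
Take a shortest schedule $S$ for $\beta$. Let its $\true$ entries be at steps $e_1\le\dots\le e_m$, and put $e_0=-1$ and $e_{m+1}=\infty$. These entries divide $S$ into \emph{slots} $0,\dots,m$. Slot $i$ holds at most one $\false$ entry, whose step lies in $[e_i,e_{i+1}]$.

We assign to a slot each step $s$ at which $\theta$ loses $\false$ and $\alpha$ does not.
\begin{itemize}
\item If $\theta$ wakes at $s$, assign $s$ to the slot $i$ with $e_i<s\le e_{i+1}$.
\item Otherwise call $s$ \emph{inherited}. By (L2), $S$ has an entry $(s,\false)$; assign $s$ to the slot of one such entry. Here $\theta$ is active at time $s$, since a formula that stays dormant does not lose $\false$. Hence $P_s$ holds, by (L4).
\end{itemize}
Call a step $n$ \emph{opening} if $P_n$ fails and $P_{n+1}$ holds. Between two openings $\alpha$ loses $\false$, so there are at most $f_\alpha+1$ of them. Call a step \emph{silent} if $\alpha$ loses $\false$ at it and $\theta$ does not, and let $q$ be the number of silent steps.

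Let $s<s'$ be consecutive steps assigned to the same slot $i$. We claim that $[s,s')$ contains an opening or a silent step. The two steps cannot both be inherited, since the slot holds at most one entry. If $s'$ is inherited, then $s$ is a waking, so $P_s$ fails while $P_{s'}$ holds, and there is an opening.

Suppose instead that $s'$ is a waking. As $e_i\le s<s'\le e_{i+1}$, the formula $\beta$ does not lose $\true$ strictly between $s$ and $s'$. Since $Q_{s'}$ fails, $Q_n$ fails for all $n\in[s+1,s']$. If $s$ is a waking, then $P_{s+1}$ must hold, and $s$ is an opening. If $s$ is inherited, then $P_s$ holds and $P_{s'}$ fails, so there is an $n\in[s,s')$ such that $P_n$ holds and $P_{n+1}$ fails. At this step $\alpha$ loses $\false$, and $\theta$ does not, because it is dormant at time $n+1$. So $n$ is silent, which proves the claim.

The intervals $[s,s')$ are pairwise disjoint, both within a slot and across slots. Hence at most $f_\alpha+1+q$ assigned steps are not the first in their slot.

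Now keep the $\true$ entries of $S$ and give each slot exactly one $\false$ entry. Place it at the first step assigned to the slot, or, if there is none, at any step that keeps the sequence sorted. This sequence has length $2m+1\le N(\beta)+2$. Patch it at the other assigned steps, at the $f_\alpha-q$ steps where both $\alpha$ and $\theta$ lose $\false$, and at the $t_\alpha$ steps where $\alpha$ loses $\true$. By (L2) the result is a schedule for $\theta$, and the patches cost at most
\[
2\bigl((f_\alpha+1+q)+(f_\alpha-q)+t_\alpha\bigr)\le3N(\alpha)+3 .\qedhere
\]
\end{proof}

\subsection{Upper Bounds}

\begin{thm}[Retraction bounds]\label{thm:main}
Let $k=k(\varphi)$, $d=d(\varphi)$ and $\kappa=\kappa(\varphi)$. Along any trace, the number of retractions of the monitor $u\mapsto[u\models_h\varphi]$ is:
\begin{enumerate}
\item at most $5k^2$ if $h=0$;
\item at most $5dk^2\le5k^3$ for every fixed $h$;
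\item at most $2^\kappa-1$ for every fixed $h$.
\end{enumerate}
\end{thm}
\begin{proof}
We first show that $N(\psi)\le5k(\psi)^2$ by induction. By (L1), $N$ is zero for atoms and $\top$, and is not increased by $\neg$ or $\Next$. Suppose that the arguments of a binary operator contain $x\ge y$ occurrences of until. Apply Theorem~\ref{thm:sched} with the constant factor on the second of these. For conjunction we obtain $5x^2+10y^2\le5(x+y)^2$. For until we obtain
\[
5x^2+15y^2+5\le5(x+y)^2+5\le5(x+y+1)^2 .
\]

If $h=0$, then position $0$ is in the window, so every retraction is a loss of $\varphi$. This proves the first bound.

For the second, consider a step at which no until-subformula has a loss. By (L1), no subformula has one. By~\eqref{eq:rec}, the labels below the horizon are fixed monotone functions of the labels of atoms and the labels of subformulae at position $h$. So no label below the horizon disappears either, and there is no retraction. The number of retractions is thus at most $\sum_\theta5k(\theta)^2$, summed over the occurrences of until. Occurrences with the same number of untils above them head disjoint subtrees, and together contribute at most $5k^2$. There are $d$ such levels.

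For the third, list the distinct until-subformulae as $\theta_1,\dots,\theta_\kappa$, each after its own subformulae. Record their statuses as a binary word, with $1$ for active. When statuses are held fixed, all semantic clauses are monotone. So if $\theta_1,\dots,\theta_{j-1}$ keep their statuses at some step, the arguments of $\theta_j$ keep all their labels, and $\theta_j$ cannot change from active to dormant. The word is therefore lexicographically nondecreasing. A retraction requires it to change, which happens at most $2^\kappa-1$ times.
\end{proof}

\noindent In Theorem~\ref{thm:ams} we may take $h(n)$ to be the largest power of two not exceeding $n/2$, and $0$ for $n<2$. This uses $O(\log n)$ horizons in the first $n$ steps. The resulting monitor thus makes $O(k^3\log n)$ retractions in those steps, on every trace.

\subsection{Decomposition into Monitorable Components}

\begin{thm}[Decomposition]\label{thm:decomp}
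For every $\varphi$ and $h$ there are LTL-definable co-safety properties $C_1\supseteq\dots\supseteq C_m$, with $m\le10k(\varphi)^3+1$, such that every trace $w$ with $H(w,\varphi)\le h$ satisfies
\[
w\models\varphi\iff w\text{ belongs to an odd number of the }C_j .
\]
For $h=0$ we can take $m\le10k(\varphi)^2+1$, and the equivalence holds on all recurrent traces.
\end{thm}
\begin{proof}
Let $x_n=1$ if $[w[n]\models_h\varphi]=\true$ and $x_n=0$ otherwise, with $x_{-1}=0$. Let $C_j$ consist of the traces on which this sequence changes at least $j$ times. Membership is witnessed by a finite prefix, so $C_j$ is a co-safety property.

If $R$ is the bound of Theorem~\ref{thm:main}, the sequence changes at most $m=2R+1$ times. It is eventually $1$ exactly when $w$ lies in an odd number of the $C_j$. Theorems~\ref{thm:conv} and~\ref{thm:rec} now give the equivalence.

For fixed $h$, the semantic clauses express ``$\psi$ is labelled $b$ at position $i$ at time $n$'' by a first-order formula in $i$ and $n$, over the order of positions and the atomic propositions of $w$. Hence $C_j$ is first-order definable. Every first-order definable set of infinite traces is definable in future-time LTL~\cite{Kam68,GPSS80}.
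\end{proof}

\noindent The LTL$_3$ monitor for $C_j$ eventually answers $\true$ exactly on the members of $C_j$. So, on the traces covered by the theorem, it suffices to run these monitors separately and report the parity of the number of $\true$ answers. The theorem bounds the number of components, not the lengths of formulae defining them.

\section{Lower Bounds}
\label{sec:lower}

The results of this section apply to arbitrary monitors, however they are computed. The set of atomic propositions may grow with the formula.

Call $\varphi$ \emph{set-determined} if, for every nonempty $S\subseteq\Sigma$, it has a single truth value $\varphi(S)$ at all positions of all periodic traces whose set of states is $S$. An \emph{$R$-switch} is a set-determined formula together with sets of states $S_0\subseteq\dots\subseteq S_R$, such that $S_0$ contains the empty state and the values $\varphi(S_j)$ alternate.

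\begin{thm}\label{thm:force}
If a monitor for an $R$-switch is correct on all periodic traces, then it retracts at least $R$ times on one of them.
\end{thm}
\begin{proof}
Let $v_j$ list the states of $S_j$, and let $u_{-1}$ be empty. Given $u_{j-1}\in S_j^*$, the periodic trace $(u_{j-1}v_j)^\omega$ has a prefix $u_j$, extending $u_{j-1}$, on which the monitor answers $\varphi(S_j)$. The last of these traces has all of $u_0,\dots,u_R$ as prefixes.
\end{proof}

\subsection{Shared Subformulae}

\begin{thm}[Exact optimality with sharing]\label{thm:dag}
For every $\kappa\ge1$ there is a $(2^\kappa-1)$-switch with $\kappa$ distinct until-subformulae. Hence, among monitors correct on all periodic traces, the bound $2^\kappa-1$ attained at horizon zero is the best possible.
\end{thm}
\begin{proof}
Read a state over $p_1,\dots,p_\kappa$ as a binary number, with $p_1$ most significant. Define the set-determined formulae
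\[
\varphi_j=\Ev\Bigl(p_j\land\bigwedge_{i<j}(\varphi_i\Rightarrow p_i)\Bigr).
\]
By induction, $\varphi_j(S)$ is the $j$th bit of $\max S$. Indeed, a state of $S$ satisfies the inner conjunction over $i<j$ exactly when it shares the first $j-1$ bits of $\max S$, and some such state contains $p_j$ exactly when $\max S$ does. So $\varphi_\kappa$ alternates on the sets $\{0,\dots,j\}$ for $0\le j<2^\kappa$.
\end{proof}

\subsection{Formula Length}

The formulae of Theorem~\ref{thm:dag} have exponential length. To obtain a superlinear bound in the length, we use the equivalence
\begin{equation}\label{eq:gu}
\Al(\neg\gamma\Until\beta)\ \equiv\ \Al\Ev\beta\land\Al(\gamma\Rightarrow\beta),
\end{equation}
whose left side makes two uses of a single occurrence of $\beta$.

\begin{thm}[Superlinear lower bound]\label{thm:lower}
For all sufficiently large $\ell$ there is a formula of length at most $\ell$ for which every monitor that is correct on all periodic traces retracts $\Omega(\ell^{6/5})$ times on one of them.
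\end{thm}
\begin{proof}
Let $s(R)$ be the least length of an $R$-switch. This is nondecreasing in $R$, and finite by Theorem~\ref{thm:dag}. By Theorem~\ref{thm:force} it suffices to show that $s(R)=O(R^{5/6})$.

\medskip\noindent\textbf{The formula.}
Let $M\ge1$ have $r$ binary digits, and identify each number with the set of positions of its one-bits. In counting down from $M$ to $0$, bit $i$ changes $\lfloor M/2^i\rfloor$ times. Take shortest $\lfloor M/2^i\rfloor$-switches $f_i$ for $0\le i<r$ and $g_i$ for $1\le i<r$, over pairwise disjoint atoms. Negate them where necessary, so that each starts with the value of bit $i$ of $M$. With fresh atoms $y,z,p_i,q_i$, put
\[
\beta=z\land\bigwedge_{0\le i<r}(p_i\Rightarrow f_i),\qquad
\gamma=y\land\bigwedge_{1\le i<r}(q_i\Rightarrow g_i),\qquad
\varphi=\Al(\neg\gamma\Until\beta).
\]
By~\eqref{eq:gu}, $\varphi$ is set-determined. It is true when some state in the set satisfies $\beta$, and every state in the set that satisfies $\gamma$ also satisfies $\beta$.

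Let $\mathbf f=\{i\mid f_i\text{ is true}\}$ and $\mathbf g=\{i\mid g_i\text{ is true}\}$. Write $z_I=\{z\}\cup\{p_i\mid i\in I\}$ and $y_J=\{y\}\cup\{q_i\mid i\in J\}$, and call $I$ and $J$ the \emph{tags} of a state built from these sets. A state with $z$ and tag $I$ satisfies $\beta$ iff $I\subseteq\mathbf f$. A state with $y$ and tag $J$ satisfies $\gamma$ iff $J\subseteq\mathbf g$.

\medskip\noindent\textbf{The chain.}
Start with the union of the initial sets of all the switches. To \emph{advance} a switch is to add the next set in its chain. This adds no state containing $y$ or $z$. Since the empty state is present from the start, adding a state never affects a switch whose atoms it avoids.

We perform rounds $c=M,\dots,1$. At the start of round $c$ we maintain that $\mathbf f=c$, that $\mathbf g=c\setminus\{0\}$, and that every tag present is numerically greater than $c$. Then no state satisfies $\beta$ or $\gamma$, and $\varphi$ is false. Let $\nu(c)$ be the position of the lowest one-bit of $c$.
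\begin{enumerate}
\item Add $z_c$. Now $\varphi$ is true.
\item For each $i<\nu(c)$ in turn, add the state $y_c\cup z_{c\cup\{i\}}$. It satisfies $\gamma$ but not $\beta$, so $\varphi$ becomes false. Then advance $f_i$ to true, which makes $\varphi$ true again.
\item If $c$ is even, add $y_c$, which makes $\varphi$ false. Then advance $g_1,\dots,g_{\nu(c)}$, so that $\mathbf g=c-2$. No state now satisfies $\gamma$, while $z_c$ still satisfies $\beta$, so $\varphi$ is true.
\item Advance $f_{\nu(c)}$, so that $\mathbf f=c-1$. All tags are at least $c$, so no state satisfies $\beta$, and $\varphi$ is false.
\end{enumerate}
This restores the invariant for $c-1$. A switch of index $i$ is advanced exactly in the rounds where $2^i$ divides $c$, so no chain is exhausted early. As $\sum_{c=1}^M\nu(c)\ge M-r$, the number of changes of $\varphi$ is
\[
2M+2\lfloor M/2\rfloor+2\sum_{c=1}^M\nu(c)\ \ge\ 5M-2r-1 .
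\]

\medskip\noindent\textbf{The length.}
Each switch occurs once in $\varphi$, so
\[
s(5M-2r-1)\ \le\ s(M)+2\sum_{1\le i<r}s(\lfloor M/2^i\rfloor)+O(r).
\]
Put $\rho=5/6$. For large $R$, choose $M=R/5+O(\log R)<R$ with $5M-2r-1\ge R$. If $s(R')\le C{R'}^\rho$ for $1\le R'<R$, then
\[
s(R)\le(\lambda+o(1))\,CR^\rho+O(\log R),\qquad\text{where }\lambda=5^{-\rho}\,\frac{2^\rho+1}{2^\rho-1}<0.94 .
\]
The error terms do not depend on $C$. Thus there is an $R_0$ such that the right side is at most $CR^\rho$ for all $R\ge R_0$ and all $C\ge1$. Choosing $C$ to cover the values below $R_0$ completes the induction.
\end{proof}

\noindent A Boolean combination of $m$ co-safety properties has a monitor that is correct on every trace and retracts at most $m$ times: presume each component false until it is confirmed. So both lower bounds also apply to the number of co-safety components in any decomposition that is exact on periodic traces.

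\subsection{Transient Behaviour}

Theorems~\ref{thm:rec} and~\ref{thm:ams} use different horizons, and no semantics can combine their guarantees.

\begin{thm}
If a monitor for $\Al\Ev a$ is correct on all lassos, then its number of retractions on lassos is unbounded, and it is incorrect on some recurrent trace.
\end{thm}
\begin{proof}
Any finite trace $u$ can be properly extended to one with answer $\true$, by following $u\{a\}^\omega$, and to one with answer $\false$, by following $u\emptyset^\omega$. Repeatedly make both extensions and then replace the current trace $v$ by $vv$. Each stage is a prefix of a lasso. The limit is recurrent, and the answers along it do not converge.
\end{proof}

\section{Discussion}
\label{sec:disc}

\subsection{RV-LTL}

The conjecture of Amjad et al.~\cite{AGO24} is informal. If it is read as saying that the RV-LTL answer is a function of the current LTL$_3$ answers for finitely many components, then it is false. Each such answer changes at most once, whereas RV-LTL changes its answer forever on the flashing light.

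RV-LTL does have a place in our family. Its presumptive answers come from finite-trace LTL, in which an until must be fulfilled within the observation. Without $\Next$, this amounts to putting the horizon at the last observed state.

\begin{thm}
If $\varphi$ does not contain $\Next$ and $u$ is nonempty, then $[u\models_{|u|-1}\varphi]$ is the finite-trace truth value of $\varphi$ on $u$.
\end{thm}
\begin{proof}
Let $h=|u|-1$. We show by induction that every position up to $h$ is labelled with its finite-trace truth value, and that no later position has the label opposite to that of $h$. Atoms and Boolean operators are immediate, so let $\theta=\alpha\Until\beta$.

If $\beta$ is true at $h$, then $h\in\Ts\theta$, the formula $\theta$ is active, and $\Fs\beta$ misses $W$. Hence $\Fs\theta$ misses $W$. If $\beta$ is false at $h$, then $\Ts\beta$ and $\Ts\theta$ miss $W$. In this case either $h\in\Fs\alpha$ or $\theta$ is dormant, so $h\in Z\subseteq\Fs\theta$. Earlier positions follow from~\eqref{eq:rec}.
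\end{proof}

\noindent The instability of RV-LTL on these formulae thus comes from a window that contains only one observed state. As in RV-LTL, one can let a definitive LTL$_3$ answer override ours. This preserves convergence and adds at most one retraction, though it brings back the cost of evaluating LTL$_3$.

\subsection{Other Semantics and Monitors}

Without the rule for dormant formulae, our clauses are essentially the weak and strong views of truncated paths of Eisner et al.~\cite{EFH03}. Morgenstern, Gesell and Schneider~\cite{MGS12} made asymptotic correctness a goal for finite-trace semantics, treating the classes of the temporal hierarchy separately. Bartocci et al.~\cite{BBNR18} predict the outcome of a pending obligation from the longest delays seen so far, and QuickLTL~\cite{OW22} annotates temporal operators with observation lengths. We know of no polynomial bound on retractions for these semantics. The extended version~\cite{AGO26} of~\cite{AGO24} develops the topology of definitive prefixes and a hierarchy of monitorability classes.

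Esparza and Fischer~\cite{EF25} give almost surely convergent verdicts, with confidence scores, for finite Markov chains whose states are observed. Esparza and Grande~\cite{EG23} test partially observed finite systems by restarting them, and the idea of inspecting the later part of a run, used in Theorem~\ref{thm:ams}, appears in their work. Both approaches use deterministic Rabin automata, which can be doubly exponential in the formula. Our semantics needs no automaton, but it supplies no confidence score.

\subsection{Normal Forms and Mind Changes}

Guessing which eventualities persist, and waiting for a suffix on which the guess is accurate, is the idea behind the Master Theorem of Esparza, K\v{r}et\'insk\'y and Sickert~\cite{EKS20} and the related normal forms~\cite{ERS24}. Our $H(w,\varphi)$ plays the part of their stabilisation point. Their decomposition ranges over sets of subformulae, and so suggests a version of Theorem~\ref{thm:decomp} with exponentially many components. The polynomial bound is what Section~\ref{sec:retr} adds. The logical simplicity of recurrent words goes back to Semenov~\cite{Sem84}.

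Counting changes of mind, and relating them to Boolean combinations of verifiable properties, is due to Putnam~\cite{Put65}. Theorem~\ref{thm:force} is the usual argument by alternating chains, as in Wagner's hierarchy~\cite{Wag79}. The contrast between Theorems~\ref{thm:main} and~\ref{thm:dag} resembles the one that Gottlob~\cite{Got95} found between trees and acyclic graphs of dependent NP queries. In our setting a subformula passes a whole labelling to its parent, rather than one bit.

\section{Conclusion}

We have given LTL an inductive presumptive semantics that makes polynomially many retractions at each fixed horizon, and converges to the truth whenever the horizon is large enough. It yields a decomposition into LTL$_3$-monitorable components of the kind proposed in~\cite{AGO24}, with quadratically many components on recurrent traces.

For monitors correct on periodic traces, we have determined the worst-case number of retractions exactly in terms of distinct until-subformulae. In terms of formula length, the optimal exponent lies between $6/5$ and $2$, and its value remains open. Before convergence, logically equivalent formulae may receive different answers, and we do not know whether a compositional semantics can avoid this while keeping polynomially many retractions. Our proofs, unlike those of~\cite{AGO24}, have not been mechanised.

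\end{document}
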